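\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\setlist[enumerate]{label={(\alph*)},itemsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Normal}{\mathrm{N}}
\newcommand{\cin}[1]{\stackrel{\mathrm{#1}}{\to}}
\newcommand{\GMM}{\mathsf{GMM}}
\newcommand{\OGMM}{\mathsf{OGMM}}
\newcommand{\COGMM}{\mathsf{COGMM}}

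\title{\bf Online Generalized Method of Moments\\ with Many Batches and Misspecified Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online generalized method of moments ($\OGMM$) of Leung, Shen, Chan and Shao is known to share the limit law of offline $\GMM$ when the number of batches is fixed, the first batch is large, and the moment condition is true. We lift these restrictions. Under a true moment condition, we prove asymptotic normality for an unbounded number of batches, and for batches of fixed size whenever the recursion converges.

Without the moment condition, we find the limit behavior of fixed-weight $\OGMM$ at the pseudo-true value. Write the Hessian of the $\GMM$ criterion as $A+C$, where $A$ is its Gauss--Newton part. With nondegenerate noise, $\OGMM$ is root-$N$ normal if and only if $A+2C$ is positive definite, and it has the limit law of $\GMM$ if and only if $C=0$. Past the threshold, its rate can be an arbitrarily small power of the sample size $N$. We then correct the recursion for curvature. The corrected estimator is explicit, reads each observation once, and has fixed memory. For short-range dependent data, it is almost surely within $O(N^{-1+\varepsilon})$ of offline $\GMM$, from any starting value and under any degree of misspecification.
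\end{abstract}

\section{Introduction}

The generalized method of moments ($\GMM$, \citealp{hansen}) estimates a parameter by bringing a vector of sample moments as close to zero as possible. For nonlinear moments, each evaluation of the criterion needs the whole sample. This is impractical when a time series keeps arriving and estimates are wanted along the way.

\citet{leung} addressed the problem with $\OGMM$, which stores a running linearization of the moments and takes one Gauss--Newton step per batch. Their main result, Theorem~3, gives $\OGMM$ the normal limit of offline $\GMM$ under serial dependence. It requires a fixed number of batches, a first batch whose size diverges, and a true population moment condition. They leave open both normality and long-run variance (LRV) estimation with batches of fixed size. The third requirement also matters for long streams, because a large sample exposes any fixed error in the over-identifying restrictions. Offline $\GMM$ with a fixed weighting matrix tolerates such an error: it remains root-$N$ normal around a pseudo-true value \citep{hallinoue}.

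This article determines what $\OGMM$ does without the three requirements, and repairs it where it fails. The contributions are the following.
\begin{enumerate}
\item Under a true moment condition, the normal limit and the Sargan--Hansen test extend to an unbounded number of batches. They also extend to fixed batch sizes, given that the recursion converges (Theorem~\ref{thm:many}).
\item Without the moment condition, $\OGMM$ has three regimes, separated by a sharp threshold (Theorem~\ref{thm:mis}). It is root-$N$ normal with an inflated variance, normal at rate $\sqrt{N/\log N}$, or polynomially slower.
\item A curvature-corrected recursion, $\COGMM$, has the limit law of offline $\GMM$ in all three regimes (Theorem~\ref{thm:equiv}). It needs no consistent start, no large first batch, and no global contraction or monotonicity condition. The comparison with $\GMM$ is pathwise and does not need short-range dependence.
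\item Plug-in LRV estimation is valid with fixed batch sizes. This gives online confidence regions that are robust to both autocorrelation and misspecification (Proposition~\ref{prop:lrv}).
\end{enumerate}

Section~\ref{sec:review} covers earlier work and notation. The two recursions are described in Section~\ref{sec:method} and analyzed in Section~\ref{sec:theory}. Section~\ref{sec:discussion} states the limits of the results. The Supplement contains the proofs.

\section{Literature review}\label{sec:review}

A time series $x_1,x_2,\ldots$ arrives in consecutive batches $D_1,D_2,\ldots$ of nonrandom sizes $n_1,n_2,\ldots\ge1$. Put $N_b=n_1+\cdots+n_b$, and let $\beta(t)=\min\{b:N_b\ge t\}$ be the batch containing time $t$. The moment function is $g(\theta,x)\in\R^q$, with $\theta\in\Theta\subset\R^p$ and $q\ge p$. Let $G(\theta;D_i)$ be its sum over $D_i$, and $\bar g_b(\theta)$ its average over the first $b$ batches. Given positive semi-definite weights $\hat W_b$ with a positive definite limit $W$, the offline estimator and the population criterion are
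\[
\tilde\theta_{b,\GMM}\in\operatorname*{argmin}_{\theta\in\Theta}\bar g_b(\theta)^\T\hat W_b\bar g_b(\theta),
\qquad
J(\theta)=\tfrac12\E\{g(\theta,x_t)\}^\T W\,\E\{g(\theta,x_t)\}.
\]
The target $\theta^*$ minimizes $J$. Write $g_t$, $\nabla g_t$, $\nabla^2g_t$ for $g(\cdot,x_t)$ and its derivatives at $\theta^*$, and define
\begin{gather*}
\mu=\E g_t,\qquad V=\E\nabla g_t,\qquad A=V^\T WV,\qquad H=A^{-1}V^\T W,\\
C_t=\nabla^2(\mu^\T Wg)(\theta^*,x_t),\qquad C=\E C_t,\qquad M=-A^{-1}C,\\
\psi_t=V^\T Wg_t+\nabla g_t^\T W\mu,\qquad \xi_t=-A^{-1}\psi_t .
\end{gather*}
The gradient and Hessian of $J$ at $\theta^*$ are $V^\T W\mu$ and $A+C$. Let $\Sigma$ and $\Omega$ be the LRVs of $g_t$ and $\xi_t$. With $\hat W_b\equiv W$, the asymptotic variance of $\GMM$ is \citep{hallinoue}
\begin{equation}\label{eq:offline}
\Gamma_{\GMM}=(I-M)^{-1}\Omega\,(I-M^\T)^{-1}.
\end{equation}
The model is correctly specified if $\mu=0$. Then $M=0$ and $\Gamma_{\GMM}=H\Sigma H^\T$. See \citet{kang} for recent work on the Jacobian term in $\psi_t$, and \citet{forneron} for offline Gauss--Newton iterations.

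To our knowledge, the existing limit theory for online over-identified $\GMM$ assumes $\mu=0$; see Table~\ref{tab:compare}. \citet{sgmm} treated linear instrumental variables with independent data by stochastic approximation. \citet{nguyen} proved efficiency of the nonlinear version for independent or finitely dependent data. That result needs at least four moments, and either a global monotonicity condition or a consistent pilot estimate. \citet{slim} need no consistent start, but resample from a stored data set. Linearized summaries with implicit updates were used for generalized linear models by \citet{luosong}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Limit theorem & Dependence & Updates & Case $\mu\ne0$\\
\midrule
\citet{sgmm}, linear moments & none & unbounded & not covered\\
\citet{nguyen} & finite range & unbounded & not covered\\
\citet{leung}, $\OGMM$ & short range & bounded & not covered\\
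Theorems~\ref{thm:many} and \ref{thm:mis}, $\OGMM$ & short range & unbounded & three regimes\\
Theorem~\ref{thm:equiv}, $\COGMM$ & any satisfying \eqref{eq:rate} & unbounded & same as $\GMM$\\
\bottomrule
\end{tabular}
\caption{Scope of distributional results for online $\GMM$ estimators.}\label{tab:compare}
\end{table}

The three regimes in Theorem~\ref{thm:mis} are familiar from stochastic approximation with gain $1/n$ and martingale noise; see \citet{duflo} and \citet{zhang}. Those theorems do not apply directly here. In $\OGMM$, past errors are multiplied by Hessians that are serially dependent and correlated with the errors themselves. The main technical step, Lemma~\ref{lem:linear}, replaces these Hessians by their mean using only second moments.

We write $\|\cdot\|$ for the Euclidean norm of a vector or three-way array, and for the spectral norm of a matrix. For $u>0$, put $u^M=\exp(M\log u)$. A statement with $O(\cdot)$ about a random sequence holds path by path, with a random constant.

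\section{Methodology}\label{sec:method}

\subsection{Explicit online estimation}

$\OGMM$ starts from an estimate $\hat\theta_1$ computed from $D_1$, with $U_1=\bar g_1(\hat\theta_1)$ and $V_1=\nabla\bar g_1(\hat\theta_1)$. For $b\ge2$ it sets
\begin{align*}
\hat U_b&=N_b^{-1}\{N_{b-1}U_{b-1}+G(\hat\theta_{b-1};D_b)\},\\
\hat V_b&=N_b^{-1}\{N_{b-1}V_{b-1}+\nabla G(\hat\theta_{b-1};D_b)\},\\
\hat\theta_b&=\hat\theta_{b-1}-\hat H_b\hat U_b,\qquad \hat H_b=(\hat V_b^\T\hat W_b\hat V_b)^{-1}\hat V_b^\T\hat W_b,\\
U_b&=N_b^{-1}\{N_{b-1}U_{b-1}+N_{b-1}V_{b-1}(\hat\theta_b-\hat\theta_{b-1})+G(\hat\theta_b;D_b)\},\\
V_b&=N_b^{-1}\{N_{b-1}V_{b-1}+\nabla G(\hat\theta_b;D_b)\}.
\end{align*}
If the update is undefined or leaves $\Theta$, we keep $\hat\theta_b=\hat\theta_{b-1}$.

The stored moment follows the current estimate, but the stored Jacobian stays at the old ones. Its error is multiplied by the residual $\mu$, so it matters to first order when $\mu\ne0$. Informally,
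\[
\hat\theta_b-\theta^*\approx\frac1{N_b}\sum_{t\le N_b}\xi_t+M\sum_{i\le b}\frac{n_i}{N_b}(\hat\theta_i-\theta^*).
\]
Thus all past errors feed back through $M$. Lemma~\ref{lem:linear} makes this precise.

\subsection{Curvature correction}

Only the product of the Jacobian with $W\mu$ needs correcting. We therefore track an estimate $\eta_b$ of $W\mu$, a $p\times p$ curvature matrix $\hat C_b$, and a correction $R_b\in\R^p$. A pilot point $\check\theta_b$ and an integer $k_b$, defined below, guard against local minima.

\begin{algo}[$\COGMM$]\label{algo}
Take any $\hat\theta_0\in\Theta$, and set $N_0,U_0,\hat V_0,\hat C_0,R_0,\eta_0$ to zero. For $b=1,2,\ldots$:
\begin{enumerate}[label={[\arabic*]}]
\item Set $\hat R_b=N_b^{-1}N_{b-1}R_{b-1}$ and
\begin{align*}
\hat U_b&=N_b^{-1}\{N_{b-1}U_{b-1}+G(\hat\theta_{b-1};D_b)\},\\
\hat V_b&=N_b^{-1}\{N_{b-1}\hat V_{b-1}+\nabla G(\hat\theta_{b-1};D_b)\},\\
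\hat C_b&=N_b^{-1}\{N_{b-1}\hat C_{b-1}+\nabla^2(\eta_{b-1}^\T G)(\hat\theta_{b-1};D_b)\}.
\end{align*}
\item Set $\hat A_b=\hat V_b^\T\hat W_b\hat V_b+\hat C_b$ and $\theta_b^+=\hat\theta_{b-1}-\hat A_b^{-1}(\hat V_b^\T\hat W_b\hat U_b+\hat R_b)$.
\item If $\theta_b^+$ exists, lies in $\Theta$, and satisfies $k_b\|\theta_b^+-\check\theta_b\|\le1$, set $\hat\theta_b=\theta_b^+$. Otherwise reset $\hat\theta_b=\check\theta_b$.
\item Set $U_b=\hat U_b+\hat V_b(\hat\theta_b-\hat\theta_{b-1})$, $R_b=\hat R_b+\hat C_b(\hat\theta_b-\hat\theta_{b-1})$ and $\eta_b=\hat W_bU_b$.
\end{enumerate}
\end{algo}

For the pilot, let $\Theta_k\subset\Theta$ be a finite $k^{-2}$-net, and list the points of $\Theta_1,\Theta_2,\ldots$ in turn. Score the $l$-th point by the $\GMM$ criterion on the block $2^{l-1}<t\le2^l$, with weight $\hat W_{\beta(2^l)}$. Let $k_b$ be the number of nets fully scored by time $N_b$. The pilot $\check\theta_b$ is the point of $\Theta_{k_b}$ with the lowest score, or $\hat\theta_0$ if $k_b=0$.

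Each observation is read once. When the nets can be generated from a counter, as for a box $\Theta$, the whole procedure stores $O(q^2)$ numbers.

\begin{remark}[Connections]
Step [2] is a Newton step for the $\GMM$ first-order condition. Treating $W\mu$ as an extra parameter follows the just-identified representation of $\GMM$ in \citet{imbens}. Combining a grid search with Newton steps goes back at least to \citet{robinson}.
\end{remark}

\section{Theory}\label{sec:theory}

\subsection{Consistency}

\begin{assumption}[Stationarity]\label{as:stat}
The process $\{x_t\}$ is strictly stationary and ergodic.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
There are a closed ball $B\subset\Theta$ of positive radius centered at $\theta^*$, and a function $L\ge1$ with $\E L(x_t)<\infty$, such that for every $x$:
\begin{enumerate}
\item $g(\cdot,x)$ is continuously differentiable on $\Theta$. For $\theta\in B$, both $\|g(\theta,x)\|$ and $\|\nabla g(\theta,x)\|$ are at most $L(x)$, and $\|\nabla g(\theta,x)-\nabla g(\theta^*,x)\|\le L(x)\|\theta-\theta^*\|$.
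\item Part (a) holds, $g(\cdot,x)$ is twice continuously differentiable, and $\nabla^2g$ obeys the same two bounds as $\nabla g$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Local identification]\label{as:local}
The matrix $V$ has rank $p$, and either (a) $\mu=0$, or more generally (b) $V^\T W\mu=0$ and $A+C$ is positive definite.
\end{assumption}

\begin{assumption}[Short-range dependence]\label{as:dep}
Each $x_t$ is the same measurable function of the past and present of an iid sequence, whose filtration is $\{\calF_t\}$. With $\calP_s=\E(\cdot\mid\calF_s)-\E(\cdot\mid\calF_{s-1})$,
\[
\E\|z_t\|^2<\infty\quad\text{and}\quad\sum_{t\ge0}(\E\|\calP_0z_t\|^2)^{1/2}<\infty,
\]
where $z_t$ collects the entries of (a) $g_t$; or (b) $g_t$, $\nabla g_t$ and $\nabla^2g_t$.
\end{assumption}

\begin{assumption}[Global identification]\label{as:global}
The set $\Theta$ is compact, $\E\sup_{\theta\in\Theta}\|g(\theta,x_t)\|<\infty$, and $\theta^*$ is the unique minimizer of $J$.
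\end{assumption}

Assumption~\ref{as:dep} is the condition of \citet{hannan}. Part (a) corresponds to Assumption~10 of \citet{leung}. That assumption is displayed without the square root, but the central limit theorem invoked there needs it. Assumption~\ref{as:global} is used only for $\COGMM$.

The matrix $M$ is similar to $-A^{-1/2}CA^{-1/2}$. Hence $M=\sum_j\lambda_jP_j$, with distinct real eigenvalues $\lambda_1>\lambda_2>\cdots$ and spectral projections $P_j$. Under Assumption~\ref{as:local}(b), $\lambda_1<1$. For $\OGMM$ run on an infinite stream, let
\[
\calE=\{\hat\theta_b\to\theta^*\text{ as }b\to\infty\}.
\]
The following condition allows constant and polynomially growing batch sizes:
\begin{equation}\label{eq:schedule}
n_b\le c_0N_{b-1}^{1-\delta}\quad(b\ge2),\qquad\text{for fixed }c_0>0\text{ and }\delta\in(0,1].
\end{equation}

\begin{proposition}[Consistency of $\OGMM$]\label{prop:cons}
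Let Assumptions~\ref{as:stat}, \ref{as:smooth}(b), \ref{as:local}(b), \ref{as:dep}(b) and \eqref{eq:schedule} hold, with $\hat W_b\equiv W$. If $n_1\to\infty$ and $\hat\theta_1\cin p\theta^*$, then $\pr(\calE)\to1$.
\end{proposition}

The proposition applies equally to a local minimizer of $J$ that is not global. A badly started $\OGMM$ can therefore converge to the wrong point, which is why its limit laws with fixed $n_1$ are stated given $\calE$.

\subsection{Asymptotic normality with many batches}

Let $\kappa_i\in[1,\infty]$ be the condition number of $\hat W_i$.

\begin{theorem}[$\OGMM$ under correct specification]\label{thm:many}
Let Assumptions~\ref{as:stat}, \ref{as:smooth}(a), \ref{as:local}(a) and \ref{as:dep}(a) hold. Consider either of two cases.
\begin{enumerate}
\item $n_1\to\infty$, while $b\ge2$ and $n_2,\ldots,n_b$ depend on $n_1$ in any way such that
\begin{equation}\label{eq:sum}
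\sum_{i=2}^b n_i/N_{i-1}^2\to0 .
\end{equation}
Also $\hat\theta_1-\theta^*=O_p(n_1^{-1/2})$ and $\max_{2\le i\le b}\kappa_i=O_p(1)$.
\item The sequence $n_1,n_2,\ldots$ is fixed, $n_b=O(N_{b-1}^\alpha)$ for some $\alpha\in[1,2)$, and $b\to\infty$. Also $\pr(\calE)>0$, all probabilities are conditional on $\calE$, and $\limsup_i\kappa_i<\infty$ almost surely.
\end{enumerate}
If $\hat W_b\cin pW$, then
\[
\sqrt{N_b}(\hat\theta_b-\theta^*)\cin d\Normal(0,H\Sigma H^\T).
\]
If moreover $W=\Sigma^{-1}$ and $\hat\Sigma_b\cin p\Sigma$, then $N_bU_b^\T\hat\Sigma_b^{-1}U_b\cin d\chi^2_{q-p}$.
\end{theorem}

For fixed $b$, condition \eqref{eq:sum} reads $n_i=o(N_{i-1}^2)$. Case (a) thus contains Theorem~3(b) of \citet{leung}, and also replaces their bounded Lipschitz constant by an integrable one. (Their Theorem~3(a) uses a different smoothness condition, which we do not treat.) If $n_i/N_{i-1}$ is bounded, the sum in \eqref{eq:sum} is $O(1/n_1)$, however large $b$ is.

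Case (b) answers their question about fixed batch sizes. Under the hypotheses of their strong consistency result, Theorem~B.2, we have $\pr(\calE)=1$, so the limits are unconditional.

\subsection{Limit behavior under misspecification}

\begin{theorem}[$\OGMM$ without the moment condition]\label{thm:mis}
Let Assumptions~\ref{as:stat}, \ref{as:smooth}(b), \ref{as:local}(b) and \ref{as:dep}(b) hold, with $\hat W_b\equiv W$. Fix batch sizes satisfying \eqref{eq:schedule}, and suppose $\pr(\calE)>0$. The following hold under $\pr(\cdot\mid\calE)$ as $b\to\infty$.
\begin{enumerate}
\item If $\lambda_1<1/2$, then
\[
\sqrt{N_b}(\hat\theta_b-\theta^*)\cin d\Normal(0,\Gamma_{\OGMM}),\qquad
\Gamma_{\OGMM}=\int_0^1u^{-M}\Omega\,(u^{-M})^\T\,du .
\]
\item If $\lambda_1=1/2$, then $\sqrt{N_b/\log N_b}\,(\hat\theta_b-\theta^*)\cin d\Normal(0,P_1\Omega P_1^\T)$.
\item If $\lambda_1>1/2$ and $\Omega$ is positive definite, then almost surely there is an eigenvalue $\lambda_j>1/2$, possibly random, such that $N_b^{1-\lambda_j}(\hat\theta_b-\theta^*)$ has a finite nonzero limit.
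\end{enumerate}
\end{theorem}

The condition $\lambda_1<1/2$ says that $A+2C$ is positive definite. When $\Omega$ is positive definite, it is therefore necessary and sufficient for root-$N$ normality. In case (a), the identity $\int_0^1u^{-M}du=(I-M)^{-1}$ and \eqref{eq:offline} give
\[
\Gamma_{\OGMM}-\Gamma_{\GMM}=\int_0^1\{u^{-M}-(I-M)^{-1}\}\,\Omega\,\{u^{-M}-(I-M)^{-1}\}^\T\,du .
\]
This matrix is positive semi-definite. For positive definite $\Omega$, it vanishes exactly when $u^{-M}$ is constant, that is, when $C=0$. Correct specification and linear moments are two ways to have $C=0$.

\begin{example}[A wrong variance restriction]\label{eg}
We use a standard test case; see, e.g., \citet{schennach}. Let $x_t$ be iid $\Normal(0,\sigma^2)$, with $g(\theta,x)=(x-\theta,\ (x-\theta)^2-1)^\T$, $W=I$ and $\Theta=[-1,1]$. Up to a constant, $2J(\theta)=\theta^4+(2\sigma^2-1)\theta^2$. For $\sigma^2>1/2$,
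\[
\theta^*=0,\qquad M=2(1-\sigma^2),\qquad \xi_t=(2\sigma^2-1)x_t,\qquad \Gamma_{\GMM}=\sigma^2 .
\]
For $\sigma^2>3/4$, $\OGMM$ inflates this variance by the factor $(2\sigma^2-1)^2/(4\sigma^2-3)$, which is $9/5$ at $\sigma^2=2$. For $1/2<\sigma^2<3/4$, its error has exact order $N_b^{1-2\sigma^2}$. At $\sigma^2=0.6$ this is $N_b^{-1/5}$, and the exponent tends to zero as $\sigma^2\downarrow1/2$.
\end{example}

\subsection{Equivalence of the corrected estimator}

\begin{theorem}[$\COGMM$ tracks offline $\GMM$]\label{thm:equiv}
Let Assumptions~\ref{as:stat}, \ref{as:smooth}(b), \ref{as:local}(b) and \ref{as:global} hold, and let $n_b=O(N_{b-1})$. Let $z_t$ collect the entries of $g_t$, $\nabla g_t$ and $\nabla^2g_t$. Suppose that for some $\gamma\in(0,1/2)$, almost surely,
\begin{equation}\label{eq:rate}
\frac1n\sum_{t\le n}(z_t-\E z_t)=O(n^{-\gamma}),\qquad \hat W_b-W=O(N_b^{-\gamma}).
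\end{equation}
Then for every $\hat\theta_0\in\Theta$, almost surely, Algorithm~\ref{algo} resets only finitely often and
\[
\hat\theta_{b,\COGMM}-\tilde\theta_{b,\GMM}=O(N_b^{-2\gamma}).
\]
If Assumption~\ref{as:dep}(b) holds and $\hat W_b\equiv W$, then \eqref{eq:rate} holds for every $\gamma<1/2$, and
\[
\sqrt{N_b}(\hat\theta_{b,\COGMM}-\theta^*)\cin d\Normal(0,\Gamma_{\GMM}).
\]
\end{theorem}

The theorem is unconditional and puts no bound on $\mu$. It allows $n_b\equiv1$, so any incoming batches can be split to meet the condition on $n_b$. It also transfers to $\COGMM$ any limit law of $\GMM$ whose normalization is $o(N_b^{2\gamma})$, Gaussian or not. This is relevant for long memory, heavy tails and slowly converging weights.

\subsection{Online inference}

For a sequence $X=\{X_t\}$ with sample mean $\bar X_N$, consider the LRV estimator
\[
\calL_N(X)=\frac1N\sum_{s,t\le N}\mathsf K_N(s,t)(X_s-\bar X_N)(X_t-\bar X_N)^\T .
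\]
We assume that $\mathsf K_N$ is symmetric and $\max_s\sum_t|\mathsf K_N(s,t)|=O(N^\upsilon)$ for some $\upsilon<1/2$. For the recursive Leung--Chan window, \citet[proof of Proposition~A.1]{leung} verify this with $\upsilon\le1/3$.

\begin{proposition}[Plug-in inference]\label{prop:lrv}
Suppose $\E L(x_t)^2<\infty$.
\begin{enumerate}
\item In case (b) of Theorem~\ref{thm:many}, put $\hat g_t=g(\hat\theta_{\beta(t)},x_t)$. Then $\calL_{N_b}(\hat g)-\calL_{N_b}(g)\to0$ almost surely on $\calE$, whether or not $\hat W_b$ converges.
\item In the last case of Theorem~\ref{thm:equiv}, put $\hat g_t=g(\hat\theta_i,x_t)$ and $\hat\psi_t=\hat V_i^\T W\hat g_t+\nabla g(\hat\theta_i,x_t)^\T\eta_i$, where $i=\beta(t)-1$. Then $\hat\Sigma_b=\calL_{N_b}(\hat g)$ and $\hat\Psi_b=\calL_{N_b}(\hat\psi)$ differ from $\calL_{N_b}(g)$ and $\calL_{N_b}(\psi)$ by $o(1)$ almost surely.
\item In (b), suppose that $\calL_N(g)$ and $\calL_N(\psi)$ are consistent for nonsingular LRVs. Then
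\[
N_b(\hat\theta_b-\theta^*)^\T\hat A_b\hat\Psi_b^{-1}\hat A_b(\hat\theta_b-\theta^*)\cin d\chi^2_p .
\]
If $\mu=0$, then $\hat\theta_b-(\hat V_b^\T\hat\Sigma_b^{-1}\hat V_b)^{-1}\hat V_b^\T\hat\Sigma_b^{-1}U_b$ is root-$N$ normal with the efficient variance $(V^\T\Sigma^{-1}V)^{-1}$.
\end{enumerate}
\end{proposition}

Part (a) shows that, with fixed batch sizes, the plug-in LRV estimator is consistent whenever its infeasible version is. It needs only bounded condition numbers, which can be enforced by clipping eigenvalues. There is thus no circularity when the inverse of this estimator serves as the weight in $\OGMM$.

\section{Discussion}\label{sec:discussion}

The agreement between $\OGMM$ and $\GMM$ survives an unlimited number of updates. It generally does not survive misspecification of a nonlinear model, where the loss can be in the rate as well as the variance. One extra $p\times p$ matrix and two extra vectors restore it.

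The results have limits. Theorem~\ref{thm:mis} keeps the weight fixed. A weight estimated along the path adds a second source of feedback, which we have not analyzed. The pilot in Algorithm~\ref{algo} secures a global guarantee with fixed memory, but it is very slow. Any $\Theta$-valued pilot satisfying the conclusion of Lemma~\ref{lem:pilot} can replace it. Finally, $p$ and $q$ are fixed, and we have not studied finite-sample performance.

\appendix
\section*{Supplement}

Section~\ref{sec:proofs} proves the results of Section~\ref{sec:theory}. The lemmas it uses are proved in Section~\ref{sec:lemmas}.

\section{Proof of theorems}\label{sec:proofs}

\subsection{Common bounds}

Write $e_b=\hat\theta_b-\theta^*$, $L_t=L(x_t)$, $\bar g_b=\bar g_b(\theta^*)$ and $\nabla\bar g_b=\nabla\bar g_b(\theta^*)$. By the ergodic theorem, there is an almost surely finite $\Lambda$ with $\sum_{t\le n}L_t\le\Lambda n$ for all $n$. Summation by parts gives
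\begin{equation}\label{eq:abel}
\sum_{t\le n}L_tt^{-s}\le\Lambda n^{1-s}/(1-s),\qquad0\le s<1 .
\end{equation}
At step $b$, observation $t$ is expanded at a point $\vartheta_{t,b}=\theta^*+\epsilon_{t,b}$. This point is $\hat\theta_{\min\{\beta(t),b-1\}}$ for $\OGMM$ and $\hat\theta_{\beta(t)-1}$ for $\COGMM$. Unrolling either recursion gives $\hat U_b=a_b+\hat V_be_{b-1}$, where
\[
\hat V_b=\frac1{N_b}\sum_{t\le N_b}\nabla g(\vartheta_{t,b},x_t),\qquad
a_b=\frac1{N_b}\sum_{t\le N_b}\{g(\vartheta_{t,b},x_t)-\nabla g(\vartheta_{t,b},x_t)\epsilon_{t,b}\}.
\]
In particular, an accepted $\OGMM$ update is $e_b=-\hat H_ba_b$. For $\vartheta=\theta^*+\epsilon\in B$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\|g(\vartheta,x_t)-\nabla g(\vartheta,x_t)\epsilon-g_t\|&\le2L_t\|\epsilon\|^2,\\
\|\nabla g(\vartheta,x_t)-\nabla g_t\|&\le L_t\|\epsilon\|,\\
\|\{\nabla g(\vartheta,x_t)-\nabla g_t\}^\T W\mu-C_t\epsilon\|&\le\|W\mu\|L_t\|\epsilon\|^2 .
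\end{aligned}
\end{equation}
The last line is used only under Assumption~\ref{as:smooth}(b).

Call an iterate \emph{covered} if \eqref{eq:taylor} holds for every observation expanded at it. Iterates in $B$ are covered. Any finite number of others can be covered by enlarging finitely many $L_t$, and $\Lambda$ with them. We do this on every path with $\hat\theta_b\to\theta^*$.

Put $Q_b=N_b^{-1}\sum_{t\le N_b}L_t\|\epsilon_{t,b}\|^2$. If the iterates before step $b$ are covered, then averaging \eqref{eq:taylor} and using the Cauchy--Schwarz inequality gives
\begin{gather}
\|a_b-\bar g_b\|\le2Q_b,\qquad\|\hat V_b-\nabla\bar g_b\|\le(\Lambda Q_b)^{1/2},\label{eq:first}\\
\Big\|(\hat V_b-\nabla\bar g_b)^\T W\mu-\frac1{N_b}\sum_{t\le N_b}C_t\epsilon_{t,b}\Big\|\le\|W\mu\|Q_b .\label{eq:second}
\end{gather}

\subsection{Proof of Theorem~\ref{thm:many}}

Let $\sigma_{\min}$ denote the smallest singular value. Since $\hat H_i$ is the pseudo-inverse of $\hat W_i^{1/2}\hat V_i$ times $\hat W_i^{1/2}$, we have $\|\hat H_i\|\le\sqrt{\kappa_i}/\sigma_{\min}(\hat V_i)$. In each case we show that $Q_b=o_p(N_b^{-1/2})$ and that update $b$ is accepted with probability tending to one.

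(Case a). Take $\Lambda$ to be a large constant. Outside an event of arbitrarily small limiting probability, \eqref{eq:abel} holds, $\max_i\kappa_i\le\Lambda$, and $\sqrt{n_1}\|e_1\|\le\Lambda$. Put $K_1=2\sqrt\Lambda/\sigma_{\min}(V)$ and $T=\max(\Lambda,2K_1)$. Define
\[
y_0=0,\qquad y_i=1+\sqrt{N_i}\|\bar g_i\|+y_{i-1}/2,\qquad \pi_i=\sqrt{N_i}\,y_{i-1}/N_{i-1}.
\]
By Lemma~\ref{lem:sums}(a), $\E y_i^2\le K$ for a constant $K$. By the same lemma, with probability tending to one, $y_i\le N_i^{1/8}$ for all $i$. On that event, $\pi_i\le\sqrt2\,n_1^{-3/8}$ whenever $n_i\le N_{i-1}$. The sum of $\E\pi_i^2$ over the remaining $i\in\{2,\ldots,b\}$ is at most $2K\sum_{i=2}^bn_i/N_{i-1}^2\to0$. Hence
\[
\chi:=\Lambda T^2\big(4n_1^{-1/4}+2\max_{2\le i\le b}\pi_i\big)\cin p0 .
\]
Intersect the events above with $\{\chi\le1/2\}$ and $\{\max_i\|\nabla\bar g_i-V\|\le\sigma_{\min}(V)/4\}$. Both have probability tending to one, the latter by the ergodic theorem.

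We claim that $\|e_i\|\le Ty_i/\sqrt{N_i}$ for all $i\le b$ when $n_1$ is large. This bound is at most $TN_i^{-3/8}$, so it places $\hat\theta_i$ in $B$. It holds for $i=1$. If it holds before step $i$, then \eqref{eq:abel} and $y_i\ge\max(1,y_{i-1}/2)$ give
\[
\sqrt{N_i}\,Q_i\le\frac{T^2}{\sqrt{N_i}}\sum_{t\le N_{i-1}}L_tt^{-3/4}+\Lambda T^2\pi_iy_{i-1}\le\chi y_i .
\]
In particular $Q_i\le n_1^{-3/8}$, so \eqref{eq:first} yields $\|\hat H_i\|\le K_1$. Therefore
\[
\|\hat H_ia_i\|\le K_1(\|\bar g_i\|+2Q_i)\le2K_1y_i/\sqrt{N_i}.
\]
The update is accepted and the induction closes. Finally, $\sqrt{N_b}Q_b\le\chi y_b=o_p(1)$.

(Case b). On $\calE$ we have $Q_b\to0$, so $\hat V_b\to V$, $a_b\to0$, and $\hat H_b$ is eventually bounded. All late updates are therefore accepted. By \eqref{eq:first} and Lemma~\ref{lem:sums}(a), $e_b=O(N_b^{-\gamma}+Q_b)$ for every $\gamma\in(0,1/2)$. Lemma~\ref{lem:quad} gives
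\begin{equation}\label{eq:rateb}
e_b=O(N_b^{-\gamma}),\qquad Q_b=O(N_b^{-2\gamma/\alpha}).
\end{equation}
Taking $\gamma>\alpha/4$ gives $Q_b=o(N_b^{-1/2})$.

In both cases $\hat H_b\cin pH$, and so $\sqrt{N_b}e_b=-H\sqrt{N_b}\bar g_b+o_p(1)$. By Lemma~\ref{lem:sums}(b), $\sqrt{N_b}\bar g_b\cin d\Normal(0,\Sigma)$, also conditionally on $\calE$. This proves the first limit.

The statistics $U_b$ and $V_b$ expand $D_b$ at $\hat\theta_b$. Thus \eqref{eq:first} holds for $U_b-V_be_b$ and $V_b$, with $Q_b+\Lambda\|e_b\|^2$ in place of $Q_b$. It follows that $\sqrt{N_b}U_b=(I-VH)\sqrt{N_b}\bar g_b+o_p(1)$. When $W=\Sigma^{-1}$, the matrix $\Sigma^{-1/2}(I-VH)\Sigma^{1/2}$ is an orthogonal projection of rank $q-p$. This proves the second limit. \qed

\subsection{Proof of Proposition~\ref{prop:cons} and Theorem~\ref{thm:mis}}

Put $S_n=\sum_{t\le n}\xi_t$, and note that $\E\xi_t=0$. For real $\tau>0$, let $Y(\tau)=\int_0^\tau e_{\beta(u)}\,du$. Define $f$ and $r$ by
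\begin{equation}\label{eq:ode}
e_{\beta(\tau)}=\frac{MY(\tau)}\tau+f(\tau),\qquad f(\tau)=\frac{S_{N_{\beta(\tau)}}}\tau+r(\tau).
\end{equation}
Since $Y'=MY/\tau+f$ almost everywhere,
\begin{equation}\label{eq:solution}
Y(\tau)=(\tau/\tau_0)^MY(\tau_0)+\int_{\tau_0}^\tau(\tau/u)^Mf(u)\,du,\qquad\tau\ge\tau_0>0 .
\end{equation}

Proposition~\ref{prop:cons} follows from Lemma~\ref{lem:trap} with $b_0=1$. Indeed, $\hat\theta_1\in B$ with probability tending to one, and then $\Lambda$ needs no enlargement and does not depend on the batch sizes. On the event that $\Lambda$ is below a large constant, the thresholds in that lemma are nonrandom. They are met with probability tending to one.

For Theorem~\ref{thm:mis}, work on $\calE$ and let
\[
\gamma^*=\sup\{\gamma<1/2:e_b=O(N_b^{-\gamma})\}.
\]
For each $\gamma>0$, $\max_{i\le b_0}(N_i/N_{b_0})^\gamma\|e_i\|\to0$ as $b_0\to\infty$. Lemma~\ref{lem:trap} therefore gives $\gamma^*\ge\min(1/2,1-\lambda_1)>0$. With $\nu=\min(\delta,1/16)$, Lemma~\ref{lem:linear} then gives
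\begin{equation}\label{eq:r}
r(\tau)=O(\tau^{-\gamma-\min(\gamma,\nu)})\qquad\text{for all }0<\gamma<\gamma^* .
\end{equation}
By \eqref{eq:schedule} and Lemma~\ref{lem:sums}(a), $S_{N_{\beta(\tau)}}-S_{\lfloor\tau\rfloor}$ has $L^2$-norm $O(\tau^{(1-\delta)/2})$. So on $\{\gamma^*=1/2\}$,
\begin{equation}\label{eq:f}
f(\tau)=S_{\lfloor\tau\rfloor}/\tau+r(\tau)+r_1(\tau),
\end{equation}
where $r$ and $r_1$ are of order $\tau^{-(1+\nu)/2}$, the first pathwise and the second in $L^2$. Write $N=N_b$ from now on.

(Cases a and b). Here $\gamma^*=1/2$. Insert \eqref{eq:f} into \eqref{eq:ode} and \eqref{eq:solution}, with $\tau_0=1$. Since $\int_t^NM(N/u)^M\,du/u=(N/t)^M-I$,
\[
Ne_b=\sum_{t\le N}(N/t)^M\xi_t+O_p\Big(N^{\lambda_1}+N^{(1-\nu)/2}+N^{\lambda_1}\int_1^Nu^{-\lambda_1-(1+\nu)/2}\,du\Big).
\]
Let $c_N=\sqrt N$ in case (a), and $c_N=\sqrt{N\log N}$ in case (b). The remainder is $o_p(c_N)$.

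Apply Lemma~\ref{lem:sums}(b) with weights $c_N^{-1}\sum_j(N/t)^{\lambda_j}P_j$ for $1\le t\le N$, and zero otherwise. Their squared norms have a bounded sum. Each sequence $c_N^{-1}(N/t)^{\lambda_j}$ is monotone in $t$ and tends to zero uniformly, so the squared increments have a vanishing sum. The variance sum is
\[
c_N^{-2}\sum_{j,k}\sum_{t\le N}(N/t)^{\lambda_j+\lambda_k}P_j\Omega P_k^\T .
\]
It tends to $\sum_{j,k}P_j\Omega P_k^\T/(1-\lambda_j-\lambda_k)=\Gamma_{\OGMM}$ in case (a), and to $P_1\Omega P_1^\T$ in case (b).

(Case c). We first show that $\calE_0=\calE\cap\{\gamma^*=1/2\}$ is a null event. As in arguments for avoiding unstable equilibria \citep{brandiere}, the point is that on $\calE_0$ the past would have to predict future noise.

Take $v\ne0$ with $v^\T M=\lambda_1v^\T$. On $\calE_0$ we have $Y(\tau)=o(\tau^{\lambda_1})$. Letting $\tau\to\infty$ in \eqref{eq:solution} gives
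\[
v^\T Y(N)=-\int_N^\infty(N/u)^{\lambda_1}v^\T f(u)\,du .
\]
Since $\tau^{-\lambda_1}S_{\lfloor\tau\rfloor}\to0$ in $L^2$, summation by parts gives
\[
\lambda_1\int_N^\infty(N/u)^{\lambda_1}S_{\lfloor u\rfloor}\frac{du}u=S_N+\sum_{t>N}(N/t)^{\lambda_1}\xi_t .
\]
The terms $r$ and $r_1$ in \eqref{eq:f} contribute $O_p(N^{(1-\nu)/2})$ to $v^\T Y(N)$. So \eqref{eq:ode} shows that
\[
X_b:=\sqrt N\,v^\T e_b+N^{-1/2}\sum_{t>N}(N/t)^{\lambda_1}v^\T\xi_t
\]
tends to zero in probability on $\calE_0$. Its first term is $\calF_N$-measurable. Lemma~\ref{lem:sums}(b), applied to the second term with $t_n=N$, yields
\[
\limsup_b|\E e^{\mathrm iuX_b}|\le e^{-u^2\sigma_v^2/2},\qquad\sigma_v^2=v^\T\Omega v/(2\lambda_1-1)>0 .
\]
Averaging over $u\sim\Normal(0,s^2)$ gives
\[
\pr(\calE_0)\le\liminf_b\E e^{-s^2X_b^2/2}\le(1+s^2\sigma_v^2)^{-1/2}.
\]
Letting $s\to\infty$ gives $\pr(\calE_0)=0$.

Now fix a path with $\gamma^*<1/2$. By \eqref{eq:r} and Lemma~\ref{lem:sums}(a), there is $\gamma'\in(\gamma^*,1/2)$ such that $f(\tau)=O(\tau^{-\gamma'})$ and $1-\gamma'$ is not an eigenvalue of $M$. Apply $P_j$ to \eqref{eq:solution}. If $\lambda_j<1-\gamma'$, then $P_jY(\tau)=O(\tau^{1-\gamma'})$. Otherwise
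\[
P_jY(\tau)=\tau^{\lambda_j}Z_j+O(\tau^{1-\gamma'}),\qquad Z_j=P_jY(1)+\int_1^\infty u^{-\lambda_j}P_jf(u)\,du .
\]
Hence $e_b=\sum_{j:\lambda_j>1-\gamma'}\lambda_jN^{\lambda_j-1}Z_j+O(N^{-\gamma'})$. Since $\gamma'>\gamma^*$, some $Z_j$ in this sum is nonzero. The largest corresponding eigenvalue exceeds $1/2$ and has the stated property. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{sec:proof-equiv}

All statements hold almost surely. Put $h_b=\nabla\bar g_b^\T\hat W_b\bar g_b$. By \eqref{eq:rate} and $V^\T W\mu=0$, we have $h_b=O(N_b^{-\gamma})$.

\emph{The offline estimator.} By the uniform ergodic theorem, $\frac12\bar g_b(\theta)^\T\hat W_b\bar g_b(\theta)\to J(\theta)$ uniformly on $\Theta$. Hence $\tilde\theta_{b,\GMM}\to\theta^*$. This sample criterion has gradient $h_b$ at $\theta^*$. Its Hessian is $A+C+O(N_b^{-\gamma}+\|\theta-\theta^*\|)$ uniformly on $B$. The first-order condition gives $\tilde\theta_{b,\GMM}-\theta^*=O(N_b^{-\gamma})$, and then
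\begin{equation}\label{eq:gmmexp}
\tilde\theta_{b,\GMM}-\theta^*=-(A+C)^{-1}h_b+O(N_b^{-2\gamma}).
\end{equation}

\emph{The proposed update.} Step [3] and Lemma~\ref{lem:pilot} give $e_b\to0$. Since $U_b=a_b+\hat V_be_b$, \eqref{eq:first} gives
\begin{equation}\label{eq:eta}
\eta_b-W\mu=O(N_b^{-\gamma}+Q_b+\|e_b\|)\to0 .
\end{equation}
Put $d_b=\|e_b\|+\|\eta_b-W\mu\|$ and $Q_b'=N_b^{-1}\sum_{t\le N_b}L_td_{\beta(t)-1}^2$. Then $Q_b\le Q_b'\to0$.

With $i=\beta(t)-1$, let $C_t'=\nabla^2(\eta_i^\T g)(\hat\theta_i,x_t)$. Assumption~\ref{as:smooth}(b) gives $C_t'-C_t=O(L_td_i)$ for large $t$. Unrolling Algorithm~\ref{algo} shows that
\[
\hat C_b=\frac1{N_b}\sum_{t\le N_b}C_t',\qquad\hat R_b=\hat C_be_{b-1}-\frac1{N_b}\sum_{t\le N_b}C_t'\epsilon_{t,b}.
\]
Hence $\hat A_b=A+C+O(N_b^{-\gamma}+\sqrt{Q_b'})$ is eventually invertible, and
\[
\theta_b^+-\theta^*=-\hat A_b^{-1}\Big(\hat V_b^\T\hat W_ba_b-\frac1{N_b}\sum_{t\le N_b}C_t'\epsilon_{t,b}\Big).
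\]
The expression in parentheses equals
\begin{align*}
h_b&+\hat V_b^\T\hat W_b(a_b-\bar g_b)+(\hat V_b-\nabla\bar g_b)^\T(\hat W_b\bar g_b-W\mu)\\
&+\Big\{(\hat V_b-\nabla\bar g_b)^\T W\mu-\frac1{N_b}\sum_{t\le N_b}C_t\epsilon_{t,b}\Big\}+\frac1{N_b}\sum_{t\le N_b}(C_t-C_t')\epsilon_{t,b}.
\end{align*}
By \eqref{eq:first} and \eqref{eq:second}, the four terms after $h_b$ are $O(Q_b)$, $O(\sqrt{Q_b}\,N_b^{-\gamma})$, $O(Q_b)$ and $O(Q_b'+N_b^{-1})$. Therefore
\begin{equation}\label{eq:plus}
\theta_b^+-\theta^*=-(A+C)^{-1}h_b+O(N_b^{-2\gamma}+Q_b').
\end{equation}

\emph{The resets.} For large $b$, we have $\theta_b^+\in B$ and $\|\check\theta_b-\theta^*\|\le1/(2k_b)$. A reset then implies $\|\theta_b^+-\theta^*\|>1/(2k_b)\ge\|e_b\|$. So $\|e_b\|\le\|\theta_b^+-\theta^*\|$ for all large $b$, with or without a reset.

Now \eqref{eq:eta} and \eqref{eq:plus} give $d_b=O(N_b^{-\gamma}+Q_b')$. Lemma~\ref{lem:quad} with $\alpha=1$ yields
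\begin{equation}\label{eq:ratec}
d_b=O(N_b^{-\gamma}),\qquad Q_b'=O(N_b^{-2\gamma}).
\end{equation}
Thus $\theta_b^+-\theta^*=O(N_b^{-\gamma})=o(1/k_b)$, and the resets stop. Comparing \eqref{eq:plus} with \eqref{eq:gmmexp} proves the equivalence.

If $\hat W_b\equiv W$, then $h_b=N_b^{-1}\sum_{t\le N_b}\psi_t+(\nabla\bar g_b-V)^\T W(\bar g_b-\mu)$. The last assertions follow from Lemma~\ref{lem:sums}, on taking $\gamma>1/4$ and using $A+C=A(I-M)$. \qed

\subsection{Proof of Proposition~\ref{prop:lrv}}

We use the comparison in the proof of Proposition~A.1 of \citet{leung}, together with the rates proved above. Let $X_t$ be $g_t$ or $\psi_t$, and $\hat X_t$ its plug-in version. Fix $\gamma\in(0,1/2)$ with $\gamma>\upsilon$.

By \eqref{eq:rateb}, or by \eqref{eq:first} and \eqref{eq:ratec}, we have $\hat X_t-X_t=O(L_tt^{-\gamma})$. Also $X_t=O(L_t)$. Applying \eqref{eq:abel} to $L_t^2$ gives
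\[
\frac1N\sum_{t\le N}\|\hat X_t-X_t\|^2=O(N^{-2\gamma}),\qquad\frac1N\sum_{t\le N}\|X_t\|^2=O(1).
\]
The matrix $\mathsf K_N$ has spectral norm $O(N^\upsilon)$, and centering is an orthogonal projection. Hence $\calL_N(\hat X)-\calL_N(X)=O(N^{\upsilon-\gamma})$, which proves (a) and (b).

The first claim of (c) follows from Theorem~\ref{thm:equiv} and $\hat A_b\to A+C$. The estimator in the second claim has error $-(\hat V_b^\T\hat\Sigma_b^{-1}\hat V_b)^{-1}\hat V_b^\T\hat\Sigma_b^{-1}a_b$. By \eqref{eq:first} and \eqref{eq:ratec}, $a_b=\bar g_b+o(N_b^{-1/2})$, so Lemma~\ref{lem:sums}(b) completes the proof. \qed

\section{Lemmas and their proofs}\label{sec:lemmas}

\subsection{General lemmas}

The first lemma is a conditional form of the limit theorem of \citet{hannan}. We prove the version that we use.

\begin{lemma}[Weighted sums]\label{lem:sums}
Under Assumption~\ref{as:dep}, let $\phi_t$ be a fixed linear function of $z_t-\E z_t$.
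\begin{enumerate}
\item We have $\E\max_{k\le n}\|\sum_{t=1}^k\phi_t\|^2=O(n)$, and $\sum_{t=1}^n\phi_t=O(\sqrt n\log n)$ almost surely. The LRV $\Omega_\phi$ of $\phi_t$ exists.
\item Let $w_{n,t}$, $t\ge1$, be nonrandom matrices, extended by zero to $t\le0$. Suppose
\[
\sum_t\|w_{n,t}\|^2=O(1),\qquad\sum_t\|w_{n,t+1}-w_{n,t}\|^2\to0,\qquad\sum_tw_{n,t}\Omega_\phi w_{n,t}^\T\to\Gamma .
\]
Then $F_n=\sum_tw_{n,t}\phi_t\cin d\Normal(0,\Gamma)$ conditionally on any fixed event of positive probability. Moreover, if $\sum_{t\le t_n}\|w_{n,t}\|^2\to0$, then $\E(e^{\mathrm iu^\T F_n}\mid\calF_{t_n})\to e^{-u^\T\Gamma u/2}$ in $L^1$ for every $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\phi_t=\sum_{k\ge0}\calP_{t-k}\phi_t$ in $L^2$. For each $k$, the summands are martingale differences in $t$, with $L^2$-norm $\varpi_k$, and $\sum_k\varpi_k<\infty$. The inequalities of Doob and Minkowski give the maximal bound. The Borel--Cantelli lemma along $n=2^j$ gives the almost sure bound.

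The variables $\zeta_t=\sum_{k\ge0}\calP_t\phi_{t+k}$ are stationary ergodic martingale differences. By orthogonality and dominated convergence, the first two conditions on the weights give
\[
\Big\|F_n-\sum_tw_{n,t}\zeta_t\Big\|_{L^2}\le\sum_{k\ge0}\varpi_k\Big(\sum_t\|w_{n,t+k}-w_{n,t}\|^2\Big)^{1/2}\to0 .
\]
Taking equal weights shows that $\Omega_\phi=\E\zeta_0\zeta_0^\T$.

By the Cauchy--Schwarz inequality, the total variation of $t\mapsto w_{n,t}\otimes w_{n,t}$ tends to zero. Hence $\sup_t\|w_{n,t}\|\to0$, which gives the Lindeberg condition. Let $\Omega_t=\E(\zeta_t\zeta_t^\T\mid\calF_{t-1})$. For fixed $l$, the variation bound also lets us replace $\Omega_t$ by $(\Omega_{t+1}+\cdots+\Omega_{t+l})/l$ in $\sum_tw_{n,t}\Omega_tw_{n,t}^\T$, at a cost of $o(1)$ in $L^1$. By the mean ergodic theorem, this sum therefore tends to $\Gamma$ in $L^1$.

Drop the terms with $t\le t_n$ and a negligible remote tail. Let $E_n\in\calF_{t_n}$ have probabilities bounded away from zero. Under $\pr(\cdot\mid E_n)$, the remaining terms still form a martingale array. It satisfies the Lindeberg condition, and its conditional variance tends to the constant $\Gamma$ in probability. The martingale central limit theorem \citep[Section~3.2]{hallheyde} gives the limit $\Normal(0,\Gamma)$.

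By passing to subsequences, $\E\{1_{E_n}(e^{\mathrm iu^\T F_n}-e^{-u^\T\Gamma u/2})\}\to0$ for every sequence $E_n\in\calF_{t_n}$. This is the $L^1$ claim. Every constant $t_n=k$ is admissible, and $\pr(E\mid\calF_k)\to\pr(E\mid\calF_\infty)$ in $L^1$. This gives the claim for a fixed event $E$.
\end{proof}

\begin{lemma}[Quadratic feedback]\label{lem:quad}
Let \eqref{eq:abel} hold, $0<\gamma<1/2$, $1\le\alpha<2$, $N_b=O(N_{b-1}^\alpha)$ and $0\le d_b\to0$. Put $Q_b=N_b^{-1}\sum_{t\le N_b}L_td_{j(t,b)}^2$, where $\beta(t)-1\le j(t,b)\le b-1$. If $d_b=O(N_b^{-\gamma}+Q_b)$, then $d_b=O(N_b^{-\gamma})$ and $Q_b=O(N_b^{-2\gamma/\alpha})$.
\end{lemma}

\begin{proof}
Suppose $d_b\le K(N_b^{-\gamma}+Q_b)$ for large $b$, and put $\varepsilon=1/(8K\Lambda)$. Choose $b_1$ such that $d_i\le\varepsilon$ and $N_{i+1}\le N_i^2$ for $i\ge b_1$. The terms $t\le N_{b_1}$ contribute $O(1/N_b)$ to $Q_b$. So for some $b_0\ge b_1$,
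\[
d_b\le\varepsilon N_b^{-\gamma/2}+\frac K{N_b}\sum_{N_{b_1}<t\le N_b}L_td_{j(t,b)}^2,\qquad b>b_0 .
\]
In this sum, $j(t,b)\ge b_1$ and $N_{j(t,b)}\ge\sqrt t$.

Choose $s\in(0,\gamma/2]$ with $N_{b_0}^s\le2$. Then $d_i\le2\varepsilon N_i^{-s}$ for $b_1\le i\le b_0$. If this bound holds for $b_1\le i<b$, then \eqref{eq:abel} gives $d_b\le(\varepsilon+8K\Lambda\varepsilon^2)N_b^{-s}=2\varepsilon N_b^{-s}$. Hence $d_b=O(N_b^{-s})$.

Any such bound with $0<s\le\gamma$ implies $d_{j(t,b)}=O(t^{-s/\alpha})$, and so $Q_b=O(N_b^{-2s/\alpha})$. The exponent $s$ can therefore be replaced by $\min(\gamma,2s/\alpha)$. Since $2/\alpha>1$, finitely many repetitions reach $\gamma$.
\end{proof}

\begin{lemma}[Pilot]\label{lem:pilot}
Under the conditions of Theorem~\ref{thm:equiv}, $k_b\to\infty$, $k_b=O(\log N_b)$, and $k_b\|\check\theta_b-\theta^*\|\to0$ almost surely.
\end{lemma}

\begin{proof}
The nets are finite, and the $k$-th net is scored on blocks with $l\ge k$. This gives the first two claims.

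Let $J_l$ be the criterion on block $l$, including the factor $1/2$. A block mean is twice the mean up to $2^l$ minus the mean up to $2^{l-1}$. So, as in Section~\ref{sec:proof-equiv}, $J_l\to J$ uniformly, and the best-scoring points converge to $\theta^*$. Also $J_l(\theta^*)-J(\theta^*)$ and $\nabla J_l(\theta^*)$ are $O(2^{-\gamma l})$, and $\nabla^2J_l(\theta)=A+C+O(2^{-\gamma l}+\|\theta-\theta^*\|)$. Hence there are $c,K>0$ such that, near $\theta^*$ and for large $l$,
\[
c\|\theta-\theta^*\|^2-K2^{-\gamma l}\le J_l(\theta)-J(\theta^*)\le K\|\theta-\theta^*\|^2+K2^{-\gamma l}.
\]
Compare the best point of $\Theta_k$ with a point of $\Theta_k$ within $k^{-2}$ of $\theta^*$. The squared error of the best point is $O(k^{-4}+2^{-\gamma k})=o(k^{-2})$.
\end{proof}

\subsection{Lemmas for OGMM under misspecification}

In this subsection, Assumptions~\ref{as:stat}, \ref{as:smooth}(b), \ref{as:local}(b), \ref{as:dep}(b) and \eqref{eq:schedule} hold, and $\hat W_b\equiv W$. Put $M_t=-A^{-1}C_t$. Divide time into cells $I_k=\{t:(k-1)^4<t\le k^4\}$. A cell has at most $4k^3$ elements, each at least $k^4/16$. Let
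\[
\ell_k=\sum_{t\in I_k}(1+\|M_t\|),\qquad\omega_k=\max_{s,t\in I_k}\|S_t-S_s\| .
\]
We may choose the almost surely finite $\Lambda$ so that, besides \eqref{eq:abel}, for all $n,k\ge1$,
\begin{equation}\label{eq:good}
\Big\|\sum_{t=1}^n(z_t-\E z_t)\Big\|\le\Lambda\sqrt n\log(2n),\qquad\ell_k\le\Lambda k^{7/2},\qquad\sum_{j\le k}\frac{\ell_j\omega_j}{j^4}\le\Lambda k^{7/4}.
\end{equation}
The first bound is Lemma~\ref{lem:sums}(a). The second follows from $\ell_k^2\le4k^3\sum_{t\le k^4}(1+\|M_t\|)^2$ and the ergodic theorem. For the third, Lemma~\ref{lem:sums}(a) and the Cauchy--Schwarz inequality give $\E\ell_j\omega_j=O(j^{9/2})$, so $\sum_j\ell_j\omega_jj^{-23/4}$ has finite mean. None of these bounds involves the batch sizes.

The next two lemmas are pathwise. Their constants depend only on $\Lambda,\gamma,c_0,\delta$ and the model, and $K$ may change from line to line.

\begin{lemma}[Linearization along the path]\label{lem:linear}
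Let $0<\gamma<1/2$ and $\nu=\min(\delta,1/16)$. There are $c,K>0$ with the following property. Let $T\ge1$, $b\ge2$ and $\Delta_i=TN_i^{-\gamma}$. Suppose that $\Delta_b\le c$, and that for every $i<b$ the iterate $\hat\theta_i$ is covered and $\|e_i\|\le\Delta_i$. Then $\hat\theta_b\in B$, and the remainder in \eqref{eq:ode} satisfies
\[
\|r(\tau)\|\le K\Delta_b(\Delta_b+N_b^{-\nu}),\qquad N_{b-1}<\tau\le N_b .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: expansion.} For $2\le i\le b$, define $\rho_i$ by
\begin{equation}\label{eq:expand}
N_ie_i=S_{N_i}+\sum_{t\le N_i}M_t\epsilon_{t,i}+N_i\rho_i .
\end{equation}
Since $N_i\le(1+c_0)N_{i-1}$, we have $\|\epsilon_{t,i}\|\le KTt^{-\gamma}$. Also $\|M_t\|\le KL_t$. By \eqref{eq:abel} and \eqref{eq:good}, the first two terms on the right of \eqref{eq:expand} are at most $KN_i\Delta_i$ in norm, and $Q_i\le K\Delta_i^2$. By \eqref{eq:first}, $\|\hat V_i-V\|+\|a_i-\mu\|\le K(\Delta_i+\Delta_i^2)$.

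The map $(V',a)\mapsto-(V'^\T WV')^{-1}V'^\T Wa$ is smooth near $(V,\mu)$. Because $V^\T W\mu=0$, it vanishes there, and its first-order expansion is $-A^{-1}(V'^\T W\mu+V^\T Wa)$. If $\Delta_i\le c$ and $c$ is small, update $i$ therefore exists and lies in $B$. Then \eqref{eq:first} and \eqref{eq:second} give $\|\rho_i\|\le K\Delta_i^2$. If $\Delta_i>c$, then $i<b$, and \eqref{eq:expand} gives $\|\rho_i\|\le K\Delta_i\le K\Delta_i^2/c$. Thus
\[
\|\rho_i\|\le K\Delta_i^2\quad(2\le i\le b),\qquad\|e_b\|\le K\Delta_b .
\]

\emph{Step 2: replacing $M_t$ by $M$.} We show that
\begin{equation}\label{eq:average}
\Big\|\sum_{t\le N_b}(M_t-M)\epsilon_{t,b}\Big\|\le KN_b\Delta_b(\Delta_b+N_b^{-1/16}).
\end{equation}
Among batches $2,\ldots,b-1$, those contained in the same cell form one group. Every other batch among $1,\ldots,b$ is a group by itself. Each group is an interval of time, and at most four groups end in any one cell. Only cells with $k\le2N_b^{1/4}$ occur.

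First freeze $\epsilon_{t,b}$ on each group at its value on the group's first batch. For a group ending in $I_k$, this value has norm at most $KTk^{-4\gamma}$. By \eqref{eq:good}, the sum of $M_t-M$ over the group has norm at most $Kk^{5/2}$. The frozen sum is therefore at most $KTN_b^{7/8-\gamma}$.

Freezing changes nothing on a group with one batch. Let $j<i$ be two batches in a group inside $I_k$, and subtract \eqref{eq:expand} for $j$ from \eqref{eq:expand} for $i$. The terms with $t\le N_{j-1}$ cancel, and all other terms have $t\in I_k$. Hence
\[
\|N_ie_i-N_je_j\|\le\omega_k+K\ell_kTk^{-4\gamma}+KT^2k^{4-8\gamma}.
\]
Since $N_i-N_j\le\ell_k\le\Lambda k^{7/2}$, it follows that
\[
\|e_i-e_j\|\le K\big(\omega_kk^{-4}+Tk^{-4\gamma-1/2}+T^2k^{-8\gamma}\big).
\]
Multiply by $\|M_t-M\|$ and sum over $t$. By \eqref{eq:abel} and \eqref{eq:good}, the total error from freezing is at most
\[
K\sum_{k\le2N_b^{1/4}}\frac{\ell_k\omega_k}{k^4}+K\sum_{t\le N_b}L_t\big(Tt^{-\gamma-1/8}+T^2t^{-2\gamma}\big)
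\le K\big(N_b^{7/16}+TN_b^{7/8-\gamma}+T^2N_b^{1-2\gamma}\big).
\]
As $T\ge1$ and $\gamma<1/2$, this proves \eqref{eq:average}.

\emph{Step 3: the last batch.} For $N_{b-1}<\tau\le N_b$, \eqref{eq:ode} and \eqref{eq:expand} give
\[
\tau r(\tau)=\sum_{t\le N_b}(M_t-M)\epsilon_{t,b}+N_b\rho_b+(\tau-N_b)e_b+M\{n_be_{b-1}-(\tau-N_{b-1})e_b\}.
\]
The last two terms are at most $Kn_b\Delta_b\le KN_b^{1-\delta}\Delta_b$ in norm. Dividing by $\tau\ge N_b/(1+c_0)$ completes the proof.
\end{proof}

\begin{lemma}[Trapping]\label{lem:trap}
Let $0<\gamma<\min(1/2,1-\lambda_1)$. There are $\varepsilon>0$ and $N^*<\infty$ with the following property. Suppose that $N_{b_0}\ge N^*$, and that for every $i\le b_0$ the iterate $\hat\theta_i$ is covered and $\|e_i\|\le\varepsilon(N_{b_0}/N_i)^\gamma$. Then $e_b=O(N_b^{-\gamma})$.
\end{lemma}

\begin{proof}
Put $\tau_0=N_{b_0}$ and $T_0=2\varepsilon\tau_0^\gamma$, so that $\|Y(\tau_0)\|\le T_0\tau_0^{1-\gamma}$. We have $\|u^M\|\le Ku^{\lambda_1}$ for $u\ge1$, and $\lambda_1<1-\gamma$. By \eqref{eq:ode} and \eqref{eq:solution}, there is $K_0\ge1$, depending only on $M$ and $\gamma$, such that for $b>b_0$,
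\begin{equation}\label{eq:stable}
\|f(u)\|\le T_0u^{-\gamma}\text{ on }(\tau_0,N_b]\quad\text{implies}\quad\|e_b\|\le K_0T_0N_b^{-\gamma}.
\end{equation}
Let $T=K_0T_0$, so that $\Delta_i=TN_i^{-\gamma}\le2K_0\varepsilon$ for $i\ge b_0$. By \eqref{eq:good}, $\|S_{N_{\beta(u)}}\|/u\le K'u^{-\gamma}$ for $u>\tau_0$ and some constant $K'$. With $c$ and $K$ from Lemma~\ref{lem:linear}, choose $\varepsilon$ small and then $N^*$ large so that
\[
2K_0\varepsilon\le c,\qquad KK_0(2K_0\varepsilon+\tau_0^{-\nu})\le1/2,\qquad T_0\ge\max(1,2K').
\]
For $i\le b_0$, the iterate $\hat\theta_i$ is covered and $\|e_i\|\le\Delta_i$. Suppose this holds for all $i<b$, where $b>b_0$. Apply Lemma~\ref{lem:linear} to steps $b_0+1,\ldots,b$. It gives $\hat\theta_b\in B$ and $\|r(u)\|\le T_0u^{-\gamma}/2$ on $(\tau_0,N_b]$. The premise of \eqref{eq:stable} then holds, so $\|e_b\|\le\Delta_b$. The lemma follows by induction.
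\end{proof}

\end{document}
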